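# Smooth Pencils for Generalized Singular Values Need Exponential Order to Avoid Squaring the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized singular values of \(A\in\mathbb C^{m\times n}\) and \(B\in\mathbb C^{p\times n}\) are eigenvalues of the Jordan–Wielandt pencil. This formulation can square the condition number \(\kappa\) of the stacked matrix \([A;B]\). We determine what it costs to avoid the squaring when \(m,p\ge n\ge2\). Sensitivity is measured by the worst-case eigenvalue error under unstructured perturbations, in a fixed bounded region of the right half-plane away from zero. Every pencil of order less than \(2^{m+p-n}\) that is a \(C^2\) function of the pair has sensitivity at least of order \(\kappa^2\) along a ray issuing from any pair of corank one. Near such a pair, order \(2^{m+p-n}+n-1\) suffices for sensitivity \(O(\kappa)\). An affine pencil of order \(2^{O(m+p)}\) achieves \(O(\kappa)\) for all pairs of full column rank. For affine pencils of intermediate order and pairs with \(\kappa\le K\), the unavoidable loss is a power of \(K\). Its exponent is inversely proportional to the order, up to factors polynomial in \(m+p\).

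**Keywords:** Generalized singular value decomposition, Jordan–Wielandt matrix pencil, condition number, lower bound, Radon–Hurwitz number

## 1 Introduction

The generalized singular value decomposition (GSVD) [14, 16] extends the SVD from one matrix to a pair \(A\in\mathbb C^{m\times n}\), \(B\in\mathbb C^{p\times n}\). Large problems are often handed to an eigensolver, so the choice of eigenvalue problem matters. For a single matrix there is an ideal choice. The Jordan–Wielandt matrix is linear in \(A\), has order \(m+n\), and has perfectly conditioned eigenvalues. For a pair, the usual substitute [9] is
\[
\check A-\xi\check B=\begin{bmatrix}0&A\\A^*&0\end{bmatrix}-\xi\begin{bmatrix}I&0\\0&B^*B\end{bmatrix}.\tag{1}
\]
Liu, Shan, and Shao [12] build a contour integral-based solver on (1). They assume that \(B\) is moderately well conditioned, and otherwise suggest exchanging \(A\) and \(B\). Neither choice helps when both matrices are small in a common direction.

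Let \(\kappa\) be the condition number of \([A;B]\). Sun [15] and Paige [13] showed that the sensitivity of the generalized singular values is \(O(\kappa)\). The error bounds of Huang and Jia [10] for (1) involve the squared norm of a right generalized singular vector, which can be as large as \(\kappa^2\). Zwaan [17] removed the cross product, at the price of a pencil of order \(2m+p+n\). The conditioning of that pencil is described as unclear in [11]. In least squares, Björck [6] showed that the augmented system avoids squaring if it is scaled by the smallest singular value of the data. All these results concern particular formulations. We know of no lower bound that covers arbitrary ones.

In this work we ask how far (1) can be improved by changing the pencil. We assume \(m,p\ge n\ge2\) and write \(d=m+p\). Sensitivity refers to unstructured perturbations and to eigenvalues in a fixed region, as defined in Section 2.2.

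- Every \(C^2\) pencil of order less than \(2^{d-n}\) has worst-case sensitivity at least of order \(\kappa^2\) (Theorem 4). Thus (1) has the optimal exponent in this class, and removing the cross product does not improve it.
- The exponential threshold is real. Near a pair of corank one it is exact to within \(n-1\) (Theorem 7). An affine pencil of order at most \(d\,9^d\) has sensitivity \(O(\kappa)\) on all pairs of full column rank (Theorem 8).
- On pairs with \(\kappa\le K\), an affine pencil of order \(N<(r+1)(d-n-\log_2N)\) loses a factor of order at least \(K^{1/(2r)}\) relative to \(\kappa\) (Theorem 5). This loss is attained with order at most \(3rd^2n^3\), with a constant that depends on \(r\), the dimensions, and the region (Theorem 10).

These are worst-case normwise statements. They do not bound the first-order condition number of an individual eigenvalue from below. Nor do they conflict with the good accuracy observed in [17], since actual rounding errors may be structured.

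The lower bounds use the theorem of Adams, Lax, and Phillips [2] on spaces of nonsingular matrices, and a rectangular version obtained by Atiyah's method [4, 8]. The exponential constructions use Koszul-type complexes [3] made Hermitian as in [5], and Davis's anticommuting operators for two subspaces [7]. These tools are classical. Our contribution is to connect them with the conditioning of pencils and to obtain the bounds above.

Section 2 fixes the setting and Section 3 proves the lower bounds. Sections 4 and 5 construct pencils of exponential and polynomial order, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Generalized singular values

Let \(Z=[A;B]\in\mathbb C^{d\times n}\). Unmarked norms are 2-norms, and \(\|X^{-1}\|=\infty\) if \(X\) is singular. We call \(Z\) *normalized* if it has full column rank and \(\|Z\|=1\). In that case \(\kappa=\kappa(Z)=\|Z^\dagger\|\).

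Let \(Q\) be an orthonormal basis of \(\operatorname{range}(Z)\), and put \(P=QQ^*\) and \(\Pi=\operatorname{diag}\{I_m,0_p\}\). Write the eigenvalues of \(Q^*\Pi Q\) as \(\alpha_i^2\) with \(\alpha_i\ge0\), and let \(\beta_i=(1-\alpha_i^2)^{1/2}\). The generalized singular values are \(\sigma_i=\alpha_i/\beta_i\). A rank-preserving perturbation of \(Z\) of norm \(\epsilon\) changes \(P\), and hence the ordered \(\alpha_i\) and \(\beta_i\), by at most \(\kappa\epsilon\). Sensitivity \(O(\kappa)\) is therefore the benchmark.

Fix a bounded connected open set \(\Omega\) that meets the real axis and whose closure lies in the open right half-plane. A neighborhood of the region enclosed by an integration contour is a typical example. For \(\xi\in\Omega\) define
\[
J(\xi)=\operatorname{diag}\{I_m,-\xi^2I_p\},\qquad \delta(Z,\xi)=\min_i|\alpha_i-\xi\beta_i|.
\]
Up to the factor \((1+|\xi|^2)^{1/2}\), \(\delta\) is the chordal distance from \(\xi\) to the generalized singular values. The matrix \(Q^*J(\xi)Q\) is normal with eigenvalues \(\alpha_i^2-\xi^2\beta_i^2\), and \(|\alpha_i+\xi\beta_i|\ge\min\{1,\operatorname{Re}\xi\}\). With \(C\) depending only on \(\Omega\), we have
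\[
\frac{|\operatorname{Im}\xi|}{\sqrt{1+|\xi|^2}}\le\delta(Z,\xi)\le C,\qquad
\|(Q^*J(\xi)Q)^{-1}\|\le\frac{C}{\delta(Z,\xi)}.\tag{2}
\]

### 2.2 Pencils and their sensitivity

A *GSVD pencil* of order \(N\) on an open set of matrices \(Z\) is a function
\[
L(Z,\xi)=H(Z)-f(\xi)M(Z)\in\mathbb C^{N\times N},
\]
where \(f\) is bounded, holomorphic, and injective on \(\Omega\). We require only that \(L(Z,\sigma)\) be singular whenever \(Z\) has full column rank and \(\sigma\in\Omega\) is one of its generalized singular values. No symmetry is assumed. The cross-product pencil, the pencil (1), and Zwaan's pencil are examples, with \(f(\xi)=\xi^2\), \(\xi\), and \(\sqrt\xi\), respectively.

The words *smooth* and *affine* refer to the dependence of \(H\) and \(M\) on the real and imaginary parts of \(Z\). Affine pencils are defined for all \(Z\).

The *sensitivity* of \(L\) at a normalized \(Z\) is
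\[
\chi_L(Z)=\sup\{\delta(Z,\xi)\,\|L(Z,\xi)^{-1}\|:\ \xi\in\Omega,\ \delta(Z,\xi)>0\}.
\]
It is the best constant in a Bauer–Fike theorem: if \(L(Z,\xi)+E\) is singular and \(\xi\in\Omega\), then \(\delta(Z,\xi)\le\chi_L(Z)\|E\|\). It also controls the shifted linear systems in a contour integral-based solver.

Perturbations are measured absolutely, on the scale \(\|Z\|=1\). Every pencil constructed below is bounded on normalized data independently of \(\kappa\) and \(K\), so rescaling it to norm one changes only constants.

### 2.3 Two families of small pencils

The Schur complement of the leading block of (1) is \(\xi^{-1}Z^*J(\xi)Z\). Block elimination and (2) show that (1) has sensitivity \(O(\kappa^2)\).

The second family will be used again in Section 5. Put \(J_\pm=\operatorname{diag}\{I_m,\pm\xi I_p\}\), so that \(J_-J_+=J(\xi)\).

**Lemma 1.** *Let \(g\) be a constant vector, and let \(T=T(Z)\) be nonsingular with \(\phi=g^*T^{-1}g\ne0\) for all \(Z\) of full column rank. Then*
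\[
L(Z,\xi)=\begin{bmatrix}T\otimes I_d&g\otimes J_+Z\\ g^*\otimes Z^*J_-&0\end{bmatrix}\tag{3}
\]
*is a GSVD pencil. For normalized \(Z\), with \(C\) depending only on \(\Omega\),*
\[
\chi_L(Z)\le C\left(\|T^{-1}\|+\frac{(\|T^{-1}g\|+\kappa)(\|T^{-*}g\|+\kappa)}{|\phi|}\right).
\]

*Proof.* The Schur complement of the leading block is \(-\phi Z^*JZ\). Hence \(L\) is singular exactly when \(Z^*JZ\) is, and otherwise
\[
L^{-1}=\begin{bmatrix}T^{-1}\otimes I&0\\0&0\end{bmatrix}
-\frac1\phi\begin{bmatrix}-T^{-1}g\otimes J_+Z\\I\end{bmatrix}(Z^*JZ)^{-1}
\begin{bmatrix}-g^*T^{-1}\otimes Z^*J_-&I\end{bmatrix}.
\]
Write \(Z=QR\) with \(\|R^{-1}\|=\kappa\). Substitute \((Z^*JZ)^{-1}=R^{-1}(Q^*JQ)^{-1}R^{-*}\) and use (2). ∎

A scalar \(T=\tau>0\) with \(g=1\) gives the analogue of Björck's scaled augmented system. It has order \(d+n\), and
\[
\chi_L(Z)\le C(\tau^{-1}+\tau\kappa^2).\tag{4}
\]
The choice \(\tau=\sigma_{\min}(Z)\) gives \(O(\kappa)\). However, it requires a condition estimate, and it is only Lipschitz continuous at rank-deficient \(Z\). Some smoothness hypothesis is therefore necessary in any lower bound on the order.

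## 3 Lower Bounds

### 3.1 Two lemmas

We first show that every GSVD pencil degenerates where \(Z\) loses rank.

**Lemma 2.** *Let \(Z_0\) have rank \(n-1\), and let \(L\) be a GSVD pencil that is continuous near \(Z_0\). Then \(L(Z_0,\xi)\) is singular for every \(\xi\in\Omega\).*

*Proof.* Let \(x\) be a unit null vector of \(Z_0\), and let \(Q_0\) be an orthonormal basis of its range. The polynomial \(\det(Q_0^*J(\sigma)Q_0)\) equals one at \(\sigma=\mathrm i\). It is therefore nonzero for all but finitely many real \(\sigma\in\Omega\).

For such a \(\sigma\), the \(J(\sigma)\)-orthogonal complement of \(\operatorname{range}(Z_0)\) is complementary to that range. The form \(J(\sigma)\) is indefinite on it, because \(m,p>n-1\). Hence there is \(z\notin\operatorname{range}(Z_0)\) with \(Z_0^*J(\sigma)z=0\) and \(z^*J(\sigma)z=0\).

For \(t>0\), the matrix \(Z=Z_0+tzx^*\) has full column rank and satisfies \(Z^*J(\sigma)Zx=0\). Thus \(L(Z,\sigma)\) is singular for small \(t\). Letting \(t\to0\) gives \(\det L(Z_0,\sigma)=0\), and the identity theorem completes the proof. ∎

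The next lemma is the source of the exponential. Its proof is in the Appendix.

**Lemma 3.** *Let \(k\ge1\) and \(\ell\ge0\). Suppose that \(F:\mathbb R^{h+1}\to\mathbb C^{(k+\ell)\times k}\) is real linear and that \(F(z)\) has full column rank for every \(z\neq0\). Then \(2^\ell(k+\ell)\ge2^{\lfloor h/2\rfloor}\).*

We apply it on the orthogonal complement of \(\operatorname{range}(Z_0)\). This space has real dimension \(2(d-n+1)\), so \(\lfloor h/2\rfloor=d-n\).

### 3.2 Smooth pencils

**Theorem 4.** *Let \(Z_0\) have rank \(n-1\), norm one, and unit null vector \(x\). Let \(L\) be a GSVD pencil of order \(N<2^{d-n}\) that is \(C^2\) near \(Z_0\).*

*(a) For every \(\xi\in\Omega\) there is a unit vector \(z\perp\operatorname{range}(Z_0)\) such that \(Z_t=Z_0+tzx^*\) satisfies*
\[
\sigma_{\min}(L(Z_t,\xi))=O(t^2)\qquad(t\downarrow0).\tag{5}
\]
*For small \(t\), the matrix \(Z_t\) is normalized and \(\kappa(Z_t)=1/t\). If \(\xi\) is nonreal, then \(\chi_L(Z_t)\ge c\,\kappa(Z_t)^2\) for some \(c>0\) and all small \(t\).*

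*(b) Suppose also that \(L(Z,\xi)\) is nonsingular for all nonreal \(\xi\in\Omega\) and all \(Z\) of full column rank near \(Z_0\). Then a single \(z\) gives (5) for all but finitely many \(\xi\in\Omega\).*

*Proof.* (a) The claims on \(\|Z_t\|\) and \(\kappa(Z_t)\) follow from \(Z_t^*Z_t=Z_0^*Z_0+t^2xx^*\). Expand
\[
L(Z_t,\xi)=L_0+tL_1(z)+O(t^2),
\]
where \(L_1\) is real linear in \(z\). By Lemma 2, \(L_0\) has nullity \(k\) with \(1\le k\le N\). Let \(U\) and \(V\) be orthonormal bases of its left and right null spaces.

Since \(k<2^{d-n}\), Lemma 3 with \(\ell=0\) provides a unit vector \(z\) for which \(U^*L_1(z)V\) is singular. Thus there is a unit vector \(v\in\ker L_0\) with \(L_1(z)v\in\operatorname{range}(L_0)\). Write \(L_1(z)v=L_0v'\) with \(v'\perp v\). Then
\[
L(Z_t,\xi)(v-tv')=O(t^2),\qquad\|v-tv'\|\ge1,
\]
which proves (5). The bound on \(\chi_L\) follows from (2).

(b) The nullity of \(L(Z_0,\xi)\) equals its minimum \(k\) outside a finite set \(\mathcal X\). Choose a nonreal \(\xi_0\notin\mathcal X\) and take \(z\) as in (a) for \(\xi_0\). For \(\xi\notin\mathcal X\), an SVD of \(L_0\) shows that
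\[
\lim_{t\downarrow0}t^{-k}\det L(Z_t,\xi)=\gamma(\xi)\det(U^*L_1(z)V),\qquad\gamma(\xi)\ne0.
\]
The functions \(t^{-k}\det L(Z_t,\xi)\) are polynomials of degree at most \(N\) in \(f(\xi)\). They therefore converge locally uniformly on \(\Omega\). They have no nonreal zeros, but their limit vanishes at \(\xi_0\). By Hurwitz's theorem the limit vanishes identically. Hence \(U^*L_1(z)V\) is singular for every \(\xi\notin\mathcal X\), and the argument in (a) applies. ∎

A perturbation of size \(O(\kappa^{-2})\) can thus place an eigenvalue at any prescribed nonreal point of \(\Omega\). If \(L(Z_0,\xi)\ne0\), as for any pencil with an identity block, (5) also says that the shifted matrix has condition number at least of order \(\kappa^2\). Part (b) shows that moving the quadrature nodes is no remedy. The theorem applies to Zwaan's pencil whenever \(\max\{m,p\}\ge5\).

### 3.3 Affine pencils on a bounded range

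The constant in Theorem 4 depends on the pencil. For affine pencils there is a uniform bound, valid on any finite range of condition numbers.

**Theorem 5.** *Let \(L\) be an affine GSVD pencil of order \(N\), scaled so that \(\|L(Z,\xi)\|\le1\) for \(\|Z\|\le1\) and \(\xi\in\Omega\). Let \(r\ge1\) be an integer with*
\[
N<(r+1)(d-n-\log_2N).\tag{6}
\]
*For every \(K\ge1\) and \(\xi\in\Omega\) there is a normalized \(Z\) with \(\kappa(Z)\le K\) and*
\[
\|L(Z,\xi)^{-1}\|>\tfrac12K^{1/(2r)}\kappa(Z).
\]
*In particular, \(\chi_L(Z)\ge c\,K^{1/(2r)}\kappa(Z)\) for some such \(Z\), where \(c>0\) depends only on \(\Omega\).*

*Proof.* Put \(\lambda=K^{1/(2r)}\) and \(Z_0=[e_1,\dots,e_{n-1},0]\). For a unit vector \(z\perp\operatorname{range}(Z_0)\) and \(0<t\le1\), the matrix \(Z_0+tze_n^*\) is normalized with \(\kappa=1/t\). Write
\[
L(Z_0+tze_n^*,\xi)=L_0+tL_1(z).
\]
The scaling gives \(\|L_0\pm L_1(z)\|\le1\), so \(\|L_1(z)\|\le1\). If the assertion fails, then
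\[
\sigma_{\min}(L_0+tL_1(z))\ge2t/\lambda\qquad\text{for all such }z\text{ and }1/K\le t\le1.\tag{7}
\]

Fix \(t\) in this range and an SVD of \(L_0\). Let \(V\) contain the right singular vectors for the \(k\) singular values below \(t/\lambda\). Lemma 2 gives \(k\ge1\). Let \(U\) contain the left singular vectors for the \(k+\ell\) singular values below \(\lambda t\).

We claim that \(U^*L_1(z)V\) has full column rank for every unit \(z\). Otherwise \(U^*L_1(z)v=0\) for some unit vector \(v\in\operatorname{range}(V)\). Then \(L_1(z)v=L_0v'\) with \(v'\perp v\) and \(\|v'\|\le1/(\lambda t)\). This gives
\[
\|(L_0+tL_1(z))(v-tv')\|=\|L_0v-t^2L_1(z)v'\|<2t/\lambda,
\]
contradicting (7).

Lemma 3 now yields \(\ell\ge d-n-\log_2N\). In other words, \(L_0\) has at least this many singular values in \([t/\lambda,\lambda t)\). The \(r+1\) intervals belonging to \(t=\lambda^{-2j}\), \(j=0,\dots,r\), are disjoint. Counting singular values contradicts (6). The last assertion follows from (2) at a fixed nonreal \(\xi\). ∎

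For \(r=1\) the bound is attained. Taking \(\tau=K^{-1/2}\) in (4) gives \(\chi_L\le C\sqrt K\,\kappa\) for all \(\kappa\le K\). The scaled augmented pencil is therefore optimal, up to a factor depending only on \(\Omega\), among affine pencils of its order when \(d>3n+2\log_2(d+n)\).

We remark that for real data the proofs apply with real \(z\), and both theorems hold with \(d-n\) replaced by \(\lfloor(d-n)/2\rfloor\). Also, the GSVD enters the bounds on \(\|L^{-1}\|\) only through Lemma 2. Those bounds therefore apply to any square embedding of a least squares problem that has the same regularity and is singular for rank-deficient data.

## 4 Pencils of Exponential Order

### 4.1 A Hermitian matrix that is linear in the data

In this subsection \(d>n\ge1\) are arbitrary. Consider polynomials in commuting variables \(\zeta_1,\dots,\zeta_n\) and anticommuting variables \(\theta_1,\dots,\theta_d\), where the \(\zeta\)'s commute with the \(\theta\)'s. Declare the monomials \(\zeta^\mu\theta_I/\sqrt{\mu!}\) orthonormal. This inner product is invariant under unitary changes of either set of variables. The multiplication operators satisfy
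\[
\zeta_i^*\zeta_j-\zeta_j\zeta_i^*=\delta_{ij},\qquad\theta_i^*\theta_j+\theta_j\theta_i^*=\delta_{ij}.
\]
We identify a vector \(q\in\mathbb C^d\) with \(\sum_iq_i\theta_i\).

Let \(\mathcal F\) be the space of homogeneous polynomials of total degree \(d-n\). Split it as \(\mathcal F_+\oplus\mathcal F_-\) according to whether the degree in \(\zeta\) is even or odd. Its dimension is
\[
\dim\mathcal F=\sum_{j=0}^{d-n}\binom{n+j-1}{j}\binom d{n+j}\le\binom dn2^{d-n}\le3^d.
\]
For \(n=1\) it equals \(2^d-1\). On \(\mathcal F\) define
\[
D(Z)=\sum_{i,j}\bigl(Z_{ij}\theta_i\zeta_j^*+\overline{Z_{ij}}\,\theta_i^*\zeta_j\bigr).
\]
This operator is Hermitian, is real linear in \(Z\), and exchanges \(\mathcal F_+\) and \(\mathcal F_-\).

**Lemma 6.** *Let \(Z\) have full column rank, and let \(q_{n+1},\dots,q_d\) be an orthonormal basis of \(\operatorname{range}(Z)^\perp\). The null space of \(D(Z)\) is spanned by the unit vector \(\omega=q_{n+1}\wedge\dots\wedge q_d\in\mathcal F_+\). All other eigenvalues have modulus at least \(\sigma_{\min}(Z)\). In particular, \(\dim\mathcal F_+=\dim\mathcal F_-+1\).*

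*Proof.* Let \(s_j\) be the singular values of \(Z\). Changing variables according to an SVD gives
\[
D(Z)=\sum_{j=1}^ns_jD_j,\qquad D_j=\theta_j\zeta_j^*+\theta_j^*\zeta_j.
\]
Distinct \(D_j\) anticommute, and \(D_j^2=\theta_j\theta_j^*+\zeta_j\zeta_j^*\). Hence each monomial is an eigenvector of \(D(Z)^2\), with eigenvalue
\[
\sum_{j=1}^n s_j^2\,(\text{degree in }\theta_j+\text{degree in }\zeta_j).
\]
This is at least \(\sigma_{\min}(Z)^2\) unless only \(\theta_{n+1},\dots,\theta_d\) occur. The only such monomial of degree \(d-n\) is \(\omega\). ∎

### 4.2 A pencil near a pair of corank one

**Theorem 7.** *Let \(Z_0\) have rank \(n-1\) and norm one. On a neighborhood of \(Z_0\) there is a \(C^\infty\) GSVD pencil of order \(2^{d-n}+n-1\), with \(f(\xi)=\xi^2\), such that \(\chi_L(Z)\le C\kappa(Z)\) for normalized \(Z\). The constant \(C\) depends only on \(\Omega\).*

*Proof.* Let \([X_1,x]\) be unitary with \(Z_0x=0\). Near \(Z_0\), the Gram–Schmidt process gives a smooth unitary matrix \([Q_1(Z),Q_2(Z)]\) with \(\operatorname{range}(Q_1)=\operatorname{range}(ZX_1)\). Put \(h=d-n+1\) and \(z=Q_2^*Zx\in\mathbb C^h\). Since \(\|z\|\) is the distance from \(Zx\) to \(\operatorname{range}(ZX_1)\), we have \(\|z\|\ge1/\kappa\).

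Apply Lemma 6 to the \(h\times1\) matrix \(\bar z\). The restriction \(G:\mathcal F_+\to\mathcal F_-\) of \(D(\bar z)\) has size \((2^{d-n}-1)\times2^{d-n}\). It is surjective, has null vector \(\omega\), and satisfies \(\|G^\dagger\|\le\kappa\).

Define a constant map \(\pi:\mathcal F_+\to\mathbb C^h\) by letting \((\pi\varphi)_i\) be the coefficient of \(\theta_1\cdots\theta_h\) in \(\theta_i\varphi\). Then \(\|\pi\|=1\). Moreover, \((\pi\omega)_i=\det[e_i,q_2,\dots,q_h]\), so \(\pi\omega\) is a unimodular multiple of \(z/\|z\|\). Consequently \(Q=[Q_1,Q_2\pi\omega]\) is an orthonormal basis of \(\operatorname{range}(Z)\), and \(Z=QR\) with \(\|R^{-1}\|=\kappa\). Set
\[
L(Z,\xi)=\begin{bmatrix}Z^*J(\xi)Q_1&Z^*J(\xi)Q_2\pi\\0&G\end{bmatrix}.
\]
The system \(L[y;\varphi]=[b_1;b_2]\) is equivalent to \(\varphi=G^\dagger b_2+\gamma\omega\) together with
\[
Q^*JQ\begin{bmatrix}y\\\gamma\end{bmatrix}=R^{-*}b_1-Q^*JQ_2\pi G^\dagger b_2.
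\]
Thus \(L\) is singular exactly when \(Q^*JQ\) is, and (2) gives the bound. ∎

### 4.3 An affine pencil for all pairs

The preceding pencil uses a local basis. To eliminate it, we work with \(\omega\omega^*\), of which \(P\) is a constant linear function.

**Theorem 8.** *There is an affine GSVD pencil of order at most \(d\,9^d\), with \(f(\xi)=\xi\), such that \(\chi_L(Z)\le C\kappa(Z)\) for every normalized \(Z\). The constant \(C\) depends only on \(d\) and \(\Omega\). For every \(Z\) of full column rank, the finite nonzero eigenvalues of the pencil are exactly the finite nonzero numbers \(\pm\sigma_i\).*

*Proof.* Let \(\Gamma=\pm I\) on \(\mathcal F_\pm\), so that \(\Gamma\) anticommutes with \(D=D(Z)\). Equip the operators on \(\mathcal F\) with the Frobenius inner product, and let \(\mathcal M_\pm=\{Y:\Gamma Y\Gamma=\pm Y\}\). The map
\[
\mathcal D(Y)=DY+\Gamma YD
\]
is Hermitian, exchanges \(\mathcal M_+\) and \(\mathcal M_-\), and satisfies \(\mathcal D^2(Y)=D^2Y+YD^2\). By Lemma 6, its restriction \(G:\mathcal M_+\to\mathcal M_-\) is surjective, has null space spanned by \(\omega\omega^*\), and satisfies \(\|G^\dagger\|\le\|Z^\dagger\|\). In particular, \(\dim\mathcal M_+=\dim\mathcal M_-+1\).

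For \(\mathbf Y=(Y_1,\dots,Y_d)\in\mathcal M_+^d\), define \(v,w\in\mathbb C^d\) by
\[
v_i=\operatorname{trace}Y_i,\qquad w_i=\sum_{j=1}^d\operatorname{trace}(\theta_j\theta_i^*Y_j).
\]
Put
\[
\Psi(\xi)\mathbf Y=(\Pi v-w)-\mathrm i\xi\bigl((I-\Pi)v-w\bigr),
\]
and define
\[
L(Z,\xi)\mathbf Y=(GY_1,\dots,GY_d,\ \Psi(\xi)\mathbf Y).
\]
This is a square affine pencil of order \(d\dim\mathcal M_+\le d\,9^d\).

Expanding \(\theta_i\) in the variables of the SVD gives \(\omega^*\theta_j\theta_i^*\omega=(I-P)_{ij}\). Hence, if \(Y_i=v_i\omega\omega^*\) for all \(i\), then \(w=(I-P)v\) and \(\Psi(\xi)\mathbf Y=X(\xi)v\), where
\[
X(\xi)=\mathcal C-\mathrm i\xi\mathcal S,\qquad\mathcal C=P+\Pi-I,\qquad\mathcal S=P-\Pi.
\]
Direct multiplication gives
\[
\mathcal C^2+\mathcal S^2=I,\qquad\mathcal C\mathcal S=-\mathcal S\mathcal C=\Pi P-P\Pi,\qquad\mathcal C^2P=P\Pi P.
\]

Thus \(\mathcal C^2\) leaves \(\operatorname{range}(P)\) invariant and has eigenvalues \(\alpha_i^2\) there. Let \(y\perp\operatorname{range}(P)\) be an eigenvector of \(\mathcal C^2\) with eigenvalue in \((0,1)\). Then \(\mathcal C\mathcal Sy=-P\Pi y\) is a nonzero eigenvector in \(\operatorname{range}(P)\) for the same eigenvalue. It follows that the normal matrix
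\[
X(\xi)^2=\mathcal C^2-\xi^2\mathcal S^2
\]
has the eigenvalues \(\alpha_i^2-\xi^2\beta_i^2\), and no others except possibly \(1\) and \(-\xi^2\). This identifies the eigenvalues of \(L\). As in (2), it also gives
\[
\|X^{-1}\|\le\|X\|\,\|X^{-2}\|\le C/\delta(Z,\xi)\qquad(\xi\in\Omega).
\]

Finally, the solution of \(L\mathbf Y=(R_1,\dots,R_d,b)\) is \(Y_i=G^\dagger R_i+v_i\omega\omega^*\), where
\[
X(\xi)v=b-\Psi(\xi)(G^\dagger R_1,\dots,G^\dagger R_d).
\]
Since \(\Psi\) does not depend on \(Z\), we obtain \(\|L^{-1}\|\le C\kappa/\delta(Z,\xi)\). ∎

Since \(d-n\ge d/2\), Theorems 4 and 8 show that the least order of an affine, or globally \(C^2\), GSVD pencil with sensitivity \(O(\kappa)\) is \(2^{\Theta(m+p)}\).

## 5 Pencils of Polynomial Order

We now show that the dependence on \(r\) in Theorem 5 is correct. The idea is to replace the scale \(\tau\) in (4) by an affine matrix \(T(Z)\) that contains \(r\) scales and responds to the one nearest \(\sigma_{\min}(Z)\).

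Put \(\ell=2dn\), \(k=rdn\), and \(q=(n^2+1)k\), so that \(r\ell=2k\). Split the coordinates of \(\mathbb C^q\) into \(r\) blocks of length \(\ell\) and a last block of length \(q-2k\). Let \(P_j\) be the projector onto blocks \(j,\dots,r+1\).

Given constant matrices \(R\in\mathbb C^{q\times dnk}\) and \(E\in\mathbb C^{q\times k}\), define the \(q\times q\) matrices
\[
F(Z)=[\,R(Z\otimes I_{nk}),\ E\,],\qquad
S(W)=\begin{bmatrix}0&V_W\\-V_W^*&0\end{bmatrix},
\]
where \(W\in\mathbb C^{n\times n}\) and \(V_W=\bigl(\sum_iWe_i\otimes e_i\bigr)\otimes I_k\). The matrix \(S(W)\) is skew-Hermitian and has rank \(2k\) when \(W\ne0\). Let
\[
\mathcal P=\{(Q,W):Q\in\mathbb C^{d\times n},\ Q^*Q=I,\ W=W^*,\ \|W\|_F=1\}.
\]
The following lemma is proved in the Appendix.

**Lemma 9.** *There exist \(R\), \(E\), \(g\in\mathbb C^q\), and a constant \(C\) such that*
\[
\|y\|+\|u\|+|\gamma|\le C\bigl(\|P_j(F(Q)u-\gamma g)\|+\|F(Q)^*y-S(W)u\|\bigr)\tag{8}
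\]
*for all \(1\le j\le r\), \((Q,W)\in\mathcal P\), \(y\in\operatorname{range}(P_{j+1})\), \(u\in\mathbb C^q\), and \(\gamma\in\mathbb C\).*

**Theorem 10.** *For every integer \(r\ge1\) and every \(K\ge1\) there is an affine GSVD pencil of order at most \(3rd^2n^3\), with \(f(\xi)=\xi\), such that*
\[
\chi_L(Z)\le CK^{1/(2r)}\kappa(Z)
\]
*for all normalized \(Z\) with \(\kappa(Z)\le K\). The constant \(C\) depends only on \(d\), \(r\), and \(\Omega\).*

*Proof.* Fix \(R\), \(E\), and \(g\) from Lemma 9. Put \(\lambda=(\sqrt nK)^{1/(2r)}\) and \(\tau_j=\lambda^{1-2j}\). Define
\[
\Theta=\operatorname{diag}\{\tau_1I_\ell,\dots,\tau_rI_\ell,0\},\qquad
T(Z)=\begin{bmatrix}\Theta&F(Z)\\-F(Z)^*&S(I_n)\end{bmatrix},\qquad
\hat g=\begin{bmatrix}g\\0\end{bmatrix}.
\]
We use the pencil (3) with \(T\) and \(\hat g\). Its order is \(2qd+n\le3rd^2n^3\).

Let \(s=1/\|Z^\dagger\|_F\) and \(W=s(Z^*Z)^{-1/2}\). Then \(Z=sQW^{-1}\) with \((Q,W)\in\mathcal P\). Multiplying out the blocks gives \(T=s\Delta\tilde T\Delta\), where
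\[
\tilde T=\begin{bmatrix}\Theta/s&F(Q)\\-F(Q)^*&S(W)\end{bmatrix},\qquad
\Delta=\operatorname{diag}\{I_q,\ W^{-1}\otimes I_{nk},\ s^{-1}I_k\}.
\]
Let \(Z\) be normalized with \(\kappa\le K\). Then \(\kappa\le1/s\le\sqrt n\,\kappa\) and \(\|\Delta^{-1}\|\le1\). Also, some \(j\) satisfies \(\lambda^{-1}\le\tau_j/s\le\lambda\).

Suppose that \(\tilde Tv=\gamma\hat g+b\) with \(v=[y;u]\), and put
\[
\mathcal E=\operatorname{Re}(v^*\tilde Tv)=y^*\Theta y/s.
\]
The \(\tau_i\) decrease, so
\[
\|(I-P_{j+1})y\|^2\le\lambda\mathcal E,\qquad\|P_j\Theta y/s\|^2\le\lambda\mathcal E.
\]
Apply (8) to \((P_{j+1}y,u,\gamma)\) and use the two block rows of the equation. This gives
\[
\|v\|+|\gamma|\le C\bigl(\sqrt{\lambda\mathcal E}+\|b\|\bigr).\tag{9}
\]
The same estimate holds for \(\tilde T^*\), whose skew-Hermitian part has the opposite sign.

For \(\gamma=0\) we have \(\mathcal E\le\|v\|\|b\|\), so (9) yields \(\|v\|\le C\lambda\|b\|\). Hence \(T\) is nonsingular and \(\|T^{-1}\|\le C\lambda/s\).

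For \(\gamma=1\) and \(b=0\) we have \(\mathcal E\le s|\phi|\), where \(\phi=\hat g^*T^{-1}\hat g\). Now (9) gives \((\|v\|+1)^2\le C\lambda s|\phi|\). Thus \(\phi\ne0\) and
\[
(\|T^{-1}\hat g\|+\kappa)^2\le C\lambda|\phi|/s.
\]
The same bound holds with \(T^{-*}\) in place of \(T^{-1}\).

For an arbitrary \(Z\) of full column rank, (9) holds with a larger number in place of \(\lambda\). So \(T\) is always nonsingular and \(\phi\ne0\). Lemma 1 therefore applies and gives \(\chi_L(Z)\le C\lambda/s\le CK^{1/(2r)}\kappa\). ∎

Let \(\varepsilon(N)\) be the infimum of the exponents \(\varepsilon\) with the following property. There is a constant \(C\) such that, for every \(K\), some affine GSVD pencil of order at most \(N\), scaled as in Theorem 5, satisfies \(\chi_L\le CK^\varepsilon\kappa\) whenever \(\kappa\le K\). Theorems 5 and 10 give
\[
\frac{d-n-\log_2N}{2N}\le\varepsilon(N)\le\frac{3d^2n^3}{N}
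\qquad\text{for }\ 3d^2n^3\le N<2^{d-n}.
\]
Theorem 8 gives \(\varepsilon(N)=0\) for \(N\ge d\,9^d\).

## 6 Conclusions

The squared condition number of the Jordan–Wielandt pencil cannot be cured by a smooth reformulation of practical size. A solver of the kind proposed in [12] therefore needs something more for ill-conditioned pairs: a nonsmooth step such as a condition estimate, a known range for \(\kappa\), or control of the structure of its rounding errors. When only a range \(\kappa\le K\) is known, increasing the order of an affine pencil reduces the loss at the rate found in Section 5.

The constructions are meant to establish sharpness and are not proposed for computation. The constants in Theorems 8 and 10 depend on the dimensions, and the latter is not explicit. We leave open the exact base of the exponential for global affine pencils and the polynomial gap in the bounds for \(\varepsilon(N)\).

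## Appendix A. Proofs of Two Lemmas

**Proof of Lemma 3.** The argument follows Atiyah [4]; see also [8]. Let \(\eta\) be the complexified tautological line bundle on \(\mathbb{RP}^h\), so that \(\eta^2=1\). We use the following result of Adams [1, Theorem 7.3]: in the complex K-theory ring \(K(\mathbb{RP}^h)\), the element \(1-\eta\) has additive order \(2^{\lfloor h/2\rfloor}\).

The map \(z\otimes y\mapsto F(z)y\) embeds \(k\eta\) in the trivial bundle of rank \(k+\ell\). Tensoring with \(\eta\) shows that \((k+\ell)\eta\) is the direct sum of a trivial bundle of rank \(k\) and a bundle \(\mathcal V\) of rank \(\ell\). Taking exterior powers gives the polynomial identity
\[
(1+t\eta)^{k+\ell}=(1+t)^k\sum_{j=0}^\ell\bigl[\textstyle\bigwedge^j\mathcal V\bigr]t^j
\]
over \(K(\mathbb{RP}^h)\). Substitute \(t=u-1\). The right-hand side is divisible by \(u^k\), so the coefficient of \(u^{k-1}\) on the left vanishes:
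\[
\binom{k+\ell}{\ell+1}\eta^{k-1}(1-\eta)^{\ell+1}=0.
\]
Since \(\eta\) is a unit and \((1-\eta)^2=2(1-\eta)\), it follows that \(2^{\lfloor h/2\rfloor}\) divides \(2^\ell\binom{k+\ell}{\ell+1}\). By Kummer's theorem, a power of two that divides this binomial coefficient is at most \(k+\ell\). ∎

**Proof of Lemma 9.** The set \(\mathcal P\) is a compact real algebraic manifold of dimension \(2dn-1\). By compactness and homogeneity, it suffices to choose \((R,E,g)\) so that the right-hand side of (8) vanishes only when \((y,u,\gamma)=0\).

Fix \(j\) and \((Q,W)\), and let \(a=\operatorname{rank}P_{j+1}\). Then \(q-2k\le a\le q-\ell\) and \(\operatorname{rank}P_j=a+\ell\). The linear map
\[
(R,E,g)\mapsto\hat F=[F(Q),-g]
\]
is onto \(\mathbb C^{q\times(q+1)}\). With \(\hat u=[u;\gamma]\), the right-hand side of (8) vanishes precisely when
\[
P_j\hat F\hat u=0,\qquad F(Q)^*y=S(W)u.\tag{10}
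\]
For fixed \((y,\hat u)\neq0\), these are affine conditions on \(\hat F\). We count complex dimensions in three cases.

1. If \(y=0\), then \(S(W)u=0\), so \(\hat u\) lies in a space of dimension \(q-2k+1\le a+1\). The first equation imposes \(a+\ell\) independent conditions.
2. If \(\hat u=0\), then \(y\) lies in a space of dimension \(a\le q-\ell\). The second equation imposes \(q\) independent conditions.
3. If both are nonzero, they range over a space of dimension \(a+q+1\). The second equation prescribes \(q\) entries of the row \(y^*\hat F\). The components of the first equation orthogonal to \(y\) impose \(a+\ell-1\) further independent conditions.

In each case the number of conditions exceeds the number of parameters in \((y,\hat u)\) by at least \(\ell-2\). Let \(\nu\) be the real dimension of the space of triples \((R,E,g)\). The semialgebraic set of tuples \((Q,W,y,\hat u,R,E,g)\) that satisfy (10) with \((y,\hat u)\ne0\) then has real dimension at most
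\[
\nu+(2dn-1)-2(\ell-2)=\nu-2dn+3<\nu.
\]
Its projection to the triples \((R,E,g)\) has measure zero. Any triple outside the \(r\) sets obtained for \(j=1,\dots,r\) has the required property. ∎
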